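# Online Alternating Direction Method with Bounded Total Constraint Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

The online alternating direction method (OADM) handles linear constraints with one splitting step per round, but its bound on constraint violation grows with the number of rounds $T$. In this paper, we remove this growth and determine, up to logarithmic factors, how much violation is unavoidable in each dimension $n$. We give a deterministic algorithm with one splitting step per round and dimension-free regret $O(\sqrt T)$ for all $T$. The sum of its residual norms is $\tilde O(\sqrt{\min\{n,T\}})$ and stays bounded as $T\to\infty$. After a number of rounds polynomial in $n$, its residual in round $t$ is $e^{-\Omega(t/n)}$, even for adversarial losses. No Slater point, Lagrange multiplier or rank condition is assumed. We also show that every deterministic splitting method with such regret has total violation $\Omega(\sqrt{\min\{n,T\}})$.

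## 1. Introduction

Online convex optimization (Zinkevich, 2003; Hazan et al., 2007) is a standard framework for learning from streams of data. Its basic algorithms project onto the feasible set after every observation. When the set couples several blocks of variables, the projection is an optimization problem of its own. The alternating direction method (ADM) solves such problems by treating one block at a time (Gabay & Mercier, 1976; Boyd et al., 2011).

Wang & Banerjee (2012) showed that one ADM iteration per round suffices for online learning if the constraint may be violated. Their Theorem 3 bounds both the regret and the sum of squared residuals by $O(\sqrt T)$, so the sum of the residual norms is $O(T^{3/4})$. Bounds of order $\sqrt T$ on both types of regret were later obtained for inexact and semi-proximal updates (Wang & Banerjee, 2013; Zhang et al., 2019). Bounded violation is known for related problems, under a Slater-type condition or with a subproblem containing the whole constraint in each round (Yu & Neely, 2020; Guo et al., 2022; Hutchinson & Alizadeh, 2025).

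In this paper, we study the problem

$$\min_{x\in\mathcal X,\,z}\ \sum_{t=1}^T \big(f_t(x)+g(z)\big)\quad\text{s.t.}\quad Ax+Bz=c, \tag{1}$$

where $\mathcal X\subseteq\mathbb R^n$, $f_t$ and $g$ are convex, and $g$ may include the indicator of a set. The learner plays $(x_t,z_t)$ with $x_t\in\mathcal X$ before seeing $f_t$. Let $r_t=Ax_t+Bz_t-c$ and $z_0=0$. For a set $\mathcal C$ of feasible comparators, we measure

$$R_1(T)=\sup_{(x^*,z^*)\in\mathcal C}\sum_{t=1}^T\big[f_t(x_t)+g(z_t)-f_t(x^*)-g(z^*)\big],$$

$$R^c(T)=\sum_{t=1}^T\big(\|r_t\|^2+\|Bz_t-Bz_{t-1}\|^2\big),\qquad V(T)=\sum_{t=1}^T\|r_t\|.$$

The first two are the measures used for OADM. We call $V$ the total violation. Even a constant bound on $R^c$ only gives $V(T)=O(\sqrt T)$.

We consider two scenarios. In the first, a small number of rounds with large residuals may occur at any time. In the second, every sufficiently late round must be feasible up to an exponentially small error. With $N=\min\{n,T\}$, the bounds are as follows.

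| | $R_1(T)$ | $R^c(T)$ | $V(T)$ |
|---|---|---|---|
| OADM | $O(\sqrt T)$ | $O(\sqrt T)$ | $O(T^{3/4})$ |
| First scenario (Theorem 2) | $O(\sqrt T)$ | $O(\log T)$ | $O(\sqrt N\log^{3/2}T)$ |
| Second scenario (Theorem 4) | $O(\sqrt T)$ | $O(\sqrt T)$ | $O(\sqrt N\log^{3/2}(2N))$ |
| Lower bound (Theorem 3) | $O(\sqrt t)$ at all $t\le T$ | | $\Omega(\sqrt N)$ |

The gain comes from remembering what earlier splitting steps revealed. Each step supplies inequalities that hold for all feasible points, and we show that only $\tilde O(n)$ rounds need to be spent on discovering them. The cost is more computation between steps. Our first algorithm solves an explicit determinant maximization problem every two rounds. The second has a version that does so only during an initial period of polynomial length, and afterwards needs $O(n^2)$ extra operations per round. As in the analysis of OADM, subproblems are solved exactly.

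Section 2 analyzes splitting steps in the batch setting, and Section 3 introduces the online algorithm. Sections 4 and 5 give the regret analysis for the two scenarios, with the lower bound in Section 4. Section 6 discusses related work and Section 7 concludes. Proofs are in the appendices.

## 2. Analysis for Batch Splitting Steps

We make the following assumptions, with $G,D,F$ known:

(A1) $\mathcal X$ is closed, convex and contains $0$. The subgradients of $f_t$ on $\mathcal X$ have norm at most $G$.

(A2) $g$ is closed and convex, $g\ge0$ and $g(0)=0$. The $z$-subproblem in (2) has a solution.

(A3) The set $\mathcal C=\{(x,z):x\in\mathcal X,\ Ax+Bz=c,\ \|x\|\le D,\ g(z)\le F\}$ is nonempty.

The bound on $g(z)$ in (A3) takes the place of the lower bound $-F$ on the instantaneous regret assumed for OADM. Put

$$S=\|A\|D+\|c\|,\qquad M=3+\frac{F}{GD},\qquad d=n+1.$$

We take $S>0$; any positive upper bound may be used instead. After rescaling $x$, the objective and the constraint, we may assume $G=D=S=1$, so that $\|A\|+\|c\|\le1$. We do so everywhere except in the statements of the regret bounds. The Euclidean unit ball is $\mathbb B$, and $O(\cdot)$ hides only absolute constants from here on.

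A *splitting step* at $u\in\mathbb R^n$ with penalty $\rho>0$ computes

$$x(u)=\operatorname*{argmin}_{x\in\mathcal X}\|x-u\|^2,\qquad z(u,\rho)\in\operatorname*{argmin}_z\ g(z)+\frac\rho2\|Au+Bz-c\|^2. \tag{2}$$

These are the subproblems of linearized OADM with a zero multiplier. They are our only access to $\mathcal X$ and $g$.

### 2.1. Cuts for Objective and Constraints

Let $g_\rho(u)$ be the optimal value of the $z$-subproblem, and let $e(u,\rho)=Au+Bz(u,\rho)-c$. Let $\nu$ be the unit vector along $u-x(u)$, with $\nu=0$ if $u\in\mathcal X$. A splitting step determines the affine functions

$$L_u(u')=\|u-x(u)\|+\langle\nu,u'-u\rangle,\qquad L_{u,\rho}(u')=g_\rho(u)+\rho\langle A^Te(u,\rho),u'-u\rangle.$$

For $\delta\in(0,1]$, set $\rho(\delta)=2M/\delta^2$ and $\varepsilon(\delta)=\delta^2/M$. We work with points $w=(u,s)\in\mathbb R^d$ and the set

$$K_\delta=\{(u,s):\ \|u\|\le2,\ \operatorname{dist}(u,\mathcal X)\le\delta,\ g_{\rho(\delta)}(u)\le s\le M\}.$$

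**Lemma 1** *We have $L_u\le\operatorname{dist}(\cdot,\mathcal X)$ and $L_{u,\rho}\le g_\rho$. The set $K_\delta$ is compact and convex, and it shrinks as $\delta$ decreases. Moreover:*

*(a) One splitting step at $u$ with penalty $\rho(\delta)$ decides whether $(u,s)\in K_\delta$. If not, it gives a strictly separating hyperplane.*

*(b) If $(u,s)\in K_\delta$, the output $(x,z)$ of this step satisfies $\|x-u\|\le\delta$, $g(z)\le s$ and $\|Ax+Bz-c\|\le2\delta$.*

*(c) For $(x^*,z^*)\in\mathcal C$, the ball of radius $\varepsilon(\delta)$ about $w^*_\delta=(x^*,g(z^*)+2\varepsilon(\delta))$ lies in $K_\delta$.*

Let $P_0=[-2,2]^n\times[0,M]$. For a polytope $P\subseteq P_0$ and $w\in\operatorname{int}P$, define the barrier

$$b_P(w)=d\log M-\max\{\log\det E:\ E\succ0,\ w+E\mathbb B\subseteq P\}. \tag{3}$$

Every row of an admissible $E$ has norm at most $M$. Hadamard's inequality and Lemma 1(c) therefore give

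$$b_P\ge0,\qquad b_P(w^*_\delta)\le2d\log(M/\delta)\quad\text{if }P\supseteq K_\delta. \tag{4}$$

The next lemma is the volume argument of Tarasov et al. (1988), written for ellipsoids with arbitrary centers. In this form it survives the addition of a convex objective.

**Lemma 2** *Let $P'\subseteq P$, $w\in\operatorname{int}P$ and $w'\in\operatorname{int}P'$. Let $E$ attain (3) for $P$ and $w$. Then*

$$b_P(w)+b_{P'}(w')-2b_P\Big(\frac{w+w'}2\Big)\ge0.$$

*If $w+\frac14E\mathbb B\not\subseteq P'$, the left side is at least $1/33$.*

### 2.2. Rate of Convergence of Rounding

The set $K_\delta$ can be very thin. Its shape can nevertheless be learned at a linear rate, without seeing any loss.

**Theorem 1** *Let $\Gamma\in\{d,d^2\}$ and $\kappa=16d(d+1)$. With $O(\Gamma\log(dM/\delta))$ splitting steps, one can compute a number $\bar s$, a point $p$ and an invertible matrix $W$ such that $K=K_\delta\cap\{s\le\bar s\}$ satisfies*

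$$\operatorname{diam}K\le7,\qquad p+\kappa^{-1}W\mathbb B\subseteq K\subseteq p+W\mathbb B. \tag{5}$$

*For every $\|h\|\le1$, the function $\langle h,u\rangle+s$ has the same minimum on $K$ and on $K_\delta$. For $\Gamma=d^2$, each step needs $O(d^2)$ extra operations, amortized.*

Extra operations are those beyond (2), the evaluation of $g$ at its output, and products with $A$, $A^T$ and $B$. The ratio $\kappa$ does not depend on $\delta$, which is the basis of Section 5.

## 3. Online ADM with Cutting Planes

We now describe the cutting plane OADM (COADM). It keeps a polytope $P_j$ containing the current $K_\delta$, and follows the regularized leader inside this polytope. Stage $j\ge1$ consists of rounds $2j-1$ and $2j$, in both of which one pair $(\hat x_j,\hat z_j)$ is played. Let $h_j$ be the average of the two subgradients observed at $\hat x_j$.

The parameters depend on a nondecreasing counter $Q_j$, with $Q_{-1}=Q_0=0$:

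$$\lambda_j=6\sqrt{j+1}+\frac{Q_{j-1}}3,\qquad \delta_j=\lambda_j^{-4},\qquad \mu_j=\frac{\lambda_j}{8d\log(M\lambda_j)}. \tag{6}$$

Initially $u_0=0$, $\chi_0=0$ and $P_1=P_0\cap\{L_{0,\lambda_0/8}(u)\le s\}$. This takes one $z$-subproblem. Stage $j$ performs the following updates.

1. Let $w_j=(u_j,s_j)$ minimize
$$\Psi_j(w)=\sum_{i=1}^{j-1}\langle h_i,u\rangle+js+\frac{\lambda_j}2\|u\|^2+\mu_jb_{P_j}(w) \tag{7}$$
over $w\in\operatorname{int}P_j$ with $\|u\|\le1$.

2. Take a splitting step at $u_j$ with penalty $\rho(\delta_j)$. If $w_j\in K_{\delta_j}$, set $\chi_j=0$ and play its output. Otherwise set $\chi_j=1$ and play the stored pair $\big(x(u_{j-1}),z(u_{j-1},\lambda_{j-1}/8)\big)$.

3. Between the two rounds, take a splitting step at $u_j$ with penalty $\lambda_j/8$, store its output, and set
$$P_{j+1}=P_j\cap\{L_{u_j}(u)\le\delta_j,\ \ L_{u_j,\rho(\delta_j)}(u)\le s,\ \ L_{u_j,\lambda_j/8}(u)\le s\}. \tag{8}$$

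4. With $\Delta_j=\|u_j-u_{j-1}\|$ and $e_j=\chi_j\|e(u_{j-1},\lambda_{j-1}/8)\|$, set
$$q_j=\frac{\Delta_j^2+e_j^2}{32}+\frac{\mu_{j-1}\chi_{j-1}}{33\lambda_{j-1}},\qquad Q_j=Q_{j-1}+\lambda_{j-1}q_j. \tag{9}$$

Thus COADM takes one splitting step per round and does not need to know $T$. Jointly in $(w,E)$, problem (7) is a convex program with $O(n+j)$ second-order cone constraints. It involves neither $\mathcal X$ nor $g$.

The two penalties have different roles. The large one certifies near feasibility. The moderate one supplies a pair whose objective is controlled when the certificate fails. Every failure raises the minimum of (7) by Lemma 2, and this lowers the regret. The counter $Q_j$ records the savings, and (6) spends half of them on stronger regularization.

## 4. Regret Analysis of COADM

### 4.1. General Convex Functions

**Theorem 2** *Let (A1)–(A3) hold and let $\Lambda=\log(2MT)$. For every $T\ge1$, COADM satisfies*

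$$R_1(T)\le34\,GD\sqrt T,\qquad R^c(T)=O(S^2\Lambda),\qquad V(T)=O\Big(S\sqrt{\Lambda\min\{T,n\Lambda^2\}}\Big).$$

*Moreover, $\|r_t\|\le S/t^2$ in all but $O(n\Lambda^2)$ of the first $T$ rounds.*

The first two bounds do not depend on the dimension. The term $2F\sqrt T$ in the bound on $R^c$ for OADM becomes logarithmic in both $F$ and $T$, with the scale $S^2$ as a factor. The subgradients of $g$ may be unbounded, and (1) need not have a Lagrange multiplier. The last statement of the theorem is what takes $V(T)$ below $\sqrt T$.

### 4.2. Lower Bound

Take $A=I$, $B=-I$, $c=0$, linear losses, and let $g$ be the indicator of a subspace $\mathcal Z$. For any multiplier, penalty and Euclidean proximal term, each ADM subproblem is then a projection onto $\mathcal X$ or $\mathcal Z$.

**Theorem 3** *Let $C\ge1$ and $N=\min\{n,T\}\ge81C^2$. Consider a deterministic algorithm that accesses subspaces $\mathcal X,\mathcal Z\subseteq\mathbb R^n$ through at most three projections per round, at arbitrary points. Suppose that $R_1(t)\le C\sqrt t$ for all $t\le T$ on every such instance with $G=D=1$. Then on some such instance*

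$$V(T)\ge\frac{\sqrt N}{160\,C}.$$

Memory and computation are unrestricted. Three projections cover one splitting step together with our initialization. Hence Theorem 2 is optimal up to logarithmic factors among deterministic methods whose regret bound holds at all times.

## 5. Regret Analysis with Linearly Convergent Residuals

Theorem 2 permits occasional large residuals arbitrarily late. Decreasing $\delta_j$ exponentially would not help, because the barrier in (4) grows with $\log(1/\delta)$. We instead learn the shape of $K_\delta$ in the background, before it is needed.

Group the rounds into *periods* of two. One pair is played throughout a period, and the learner sees the average of the two losses. The splitting step of the first round belongs to the learner. The step of the second round belongs to the procedure of Theorem 1.

Fix $\Gamma\in\{d,d^2\}$, a small absolute constant $c_1$, and then a large absolute constant $C_1$. Let $k_0$ be the least integer with $4^{k_0}\ge C_1(d^7+d^2\log M)$. In the first $4^{k_0}$ periods the learner is COADM, with a period counted as one of its rounds. For $k\ge k_0$, *epoch* $k$ consists of the periods in $(4^k,4^{k+1}]$ and uses the accuracy

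$$\delta^{(k)}=\exp(-c_14^k/\Gamma).$$

Its data $K,p,W$, and the pair that Lemma 1(b) attaches to $p$, are computed during the periods in $(4^{k-1},4^k]$.

Within epoch $k$, translate $\mathbb R^d$ so that $p=0$. Set $\lambda=2^k$, $\beta=400$, $v_1=p_0=0$, $\gamma_1=1/\lambda$ and $H_1=\lambda I+(WW^T)^{-1}$. In period $i$ of the epoch, test whether $\bar v_i=v_i/(1+\gamma_i)$ lies in $K$.

- If it is *accepted*, set $a_i=0$ and $\gamma_{i+1}=\max\{\gamma_i/2,1/\lambda\}$. Set $p_i=\bar v_i$ if $\|p_{i-1}-v_i\|>2\|\bar v_i-v_i\|$, and $p_i=p_{i-1}$ otherwise.
- If it is *rejected*, scale the separating vector $a_i$ so that $\langle a_i,\bar v_i\rangle=1$ and $\langle a_i,w\rangle\le1$ on $K$. Set $p_i=p_{i-1}$ and $\gamma_{i+1}=\min\{2\gamma_i,1\}$.

Play the pair attached to $p_i$. Let $\ell_i=(h_i,1)$, where $h_i$ is the averaged subgradient. A period is *dropped* if it is rejected with $\gamma_i=1$. Put $\tilde\ell_i=0$ in dropped periods and $\tilde\ell_i=\ell_i$ otherwise, and update

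$$H_{i+1}=H_i+\frac{\beta}{\kappa+2}a_ia_i^T,\qquad v_{i+1}=v_i-H_{i+1}^{-1}(\tilde\ell_i+\beta a_i). \tag{10}$$

**Theorem 4** *Let (A1)–(A3) hold, and let $T_0=2\cdot4^{k_0}=O(n^7+n^2\log M)$. For every $T\ge1$, with $N=\min\{n,T\}$, this algorithm satisfies*

$$R_1(T)=O(GD\sqrt T),\qquad V(T)=O\big(S\sqrt N\log^{3/2}(2MN)\big),$$

*and $R^c(T)=O(S^2(\sqrt T+\log M))$. In every round $t>T_0$,*

$$\|r_t\|\le2S\exp\big(-c_1t/(8\Gamma)\big).$$

*For $\Gamma=d^2$, the rounds after $T_0$ need $O(n^2)$ extra operations each, amortized.*

The total violation over an infinite horizon is thus $O(S\sqrt n\log^{3/2}(2Mn))$, and Theorem 3 shows that the factor $\sqrt n$ is necessary. The linear rate depends only on the dimension, with no error bound or condition number.

The epochs use nothing from COADM. If one plays $(0,0)$ in the first $T_0$ rounds and takes $\Gamma=d^2$, no determinant maximization is needed at all. The linear rate is unchanged, while $R_1(T)=O(GD(\sqrt T+T_0))$ and $V(T)=O(ST_0)$.

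## 6. Connections to Related Work

**Long term constraints.** At regret $O(\sqrt T)$, Mahdavi et al. (2012) obtain signed violation $O(T^{3/4})$, and Yuan & Lamperski (2018) obtain squared violation $O(\sqrt T)$. Yu & Neely (2020) bound the signed violation by a constant under Slater's condition. Guo et al. (2022) bound the unsigned violation by a constant without it. Their update minimizes an objective containing a nonsmooth penalty on the whole constraint, which for (1) couples $x$ and $z$ again. Hutchinson & Alizadeh (2025) reach feasibility with one constraint query per round, but need a strictly feasible level set on which the subgradients are bounded away from zero. The function $\|Ax+Bz-c\|$ has no such level set.

For changing constraints, violation $\tilde O(\sqrt T)$ is possible without Slater's condition (Sinha & Vaze, 2024; Yu et al., 2026), and a smaller power of $T$ is known in the plane (Balasundaram et al., 2026). The multiplicative growth of $\lambda_j$ in (6) and (9) is in the spirit of the exponential potential of Sinha & Vaze (2024).

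**Separation oracles.** The closest work to Section 5 is Mhammedi (2024). For a set containing a known ball, with ratio $\kappa$ of outer to inner radius, it obtains regret $\tilde O(\sqrt{dT}+\kappa d)$ with logarithmically many separation queries per round. The combination of rescaling towards an interior point with online Newton steps (Hazan et al., 2007) comes from that work. In our setting no interior point is given, and the ratio for $K_\delta$ can diverge as $\delta\to0$. We also need one query per round and a dimension-free leading term.

**Cutting planes and lower bounds.** The method of inscribed ellipsoids is due to Tarasov et al. (1988). Barriers were used as online regularizers by Abernethy et al. (2008), and the volumetric barrier by Jézéquel et al. (2022). Theorem 1 combines standard tools: shallow cuts (Grötschel et al., 1988) and the simplex exchange of Lenstra (1983). Theorem 3 uses a resisting oracle (Nemirovski & Yudin, 1983) and a chain whose links alternate between two proximal oracles, as in Woodworth & Srebro (2016).

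## 7. Conclusions

We have shown that one splitting step per round gives optimal regret for (1) together with bounded total violation and linearly convergent residuals. For deterministic methods with regret $O(\sqrt t)$ at all times, the best total violation is $\sqrt{\min\{n,T\}}$ up to logarithmic factors. We do not know whether these factors can be removed, or whether the same bound is attainable with $O(n^2)$ extra operations from the first round on.

## A. Proofs for the Batch Setting

*Proof of Lemma 1:* The vector $\nu$ is a subgradient of the distance function at $u$. Write $z=z(u,\rho)$ and $e=e(u,\rho)$. Optimality gives $-\rho B^Te\in\partial g(z)$. Hence, for all $u',z'$,

$$g(z')\ge g(z)-\rho\langle e,B(z'-z)\rangle,$$

$$\frac\rho2\|Au'+Bz'-c\|^2\ge\frac\rho2\|e\|^2+\rho\langle e,A(u'-u)+B(z'-z)\rangle.$$

Adding and minimizing over $z'$ gives $g_\rho\ge L_{u,\rho}$. So $g_\rho$ is finite and convex. It is also nonnegative and nondecreasing in $\rho$, which gives the stated properties of $K_\delta$.

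For (a), the conditions $\|u\|\le2$ and $s\le M$ are explicit. The other two are evaluated by the step, and separated by $L_u$ and $L_{u,\rho(\delta)}$.

For (b), the inequality $g(z)+M\|e\|^2/\delta^2\le s\le M$ gives $g(z)\le s$ and $\|e\|\le\delta$. Then $\|Ax+Bz-c\|\le\|e\|+\|x-u\|\le2\delta$.

For (c), write $\varepsilon=\varepsilon(\delta)$ and take $(u,s)$ in the ball. Then $\|u-x^*\|\le\varepsilon\le\delta$. Using $z^*$ in the subproblem,

$$g_{\rho(\delta)}(u)\le g(z^*)+\rho(\delta)\varepsilon^2/2=g(z^*)+\varepsilon\le s\le F+3\varepsilon\le M.\qquad\blacksquare$$

*Proof of Lemma 2:* The expression in the lemma depends only on ratios of volumes. After a linear change of coordinates, the optimal ellipsoids are $w'+\mathbb B$ and $w+E\mathbb B$ with $E\succ0$. Both lie in $P$. Let $m=(w+w')/2$ and $v=(w-w')/2$, and let $\phi(\xi)=\max_{p\in P}\langle\xi,p-m\rangle$. Then

$$\phi(\xi)-\langle v,\xi\rangle\ge\|E\xi\|,\qquad \phi(\xi)+\langle v,\xi\rangle\ge\|\xi\|.$$

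Adding these inequalities gives $\phi(\xi)\ge\|(E+I)\xi\|/2$. Multiplying them gives $\phi(\xi)^2\ge\xi^T(E+vv^T)\xi$. So $P$ contains the ellipsoids with center $m$ and matrices $(E+I)/2$ and $(E+vv^T)^{1/2}$. If $\sigma_i$ are the eigenvalues of $E$, the expression in the lemma is therefore at least

$$\max\Big\{\sum_i\log\frac{(1+\sigma_i)^2}{4\sigma_i},\ \log(1+v^TE^{-1}v)\Big\}.$$

Every logarithm here is nonnegative. If $\|E\|\ge2$, the sum is at least $\log(9/8)$. If $\|E\|<2$ and a point of $w+\frac14E\mathbb B$ lies outside $P'$, then $\|w-w'\|\ge1/2$. In that case the second term is at least $\log(33/32)\ge1/33$. ■

*Proof of Theorem 1:* Let $\varepsilon'=\varepsilon(\delta)/M$.

**Localization.** Let $K''\subseteq K_\delta$ be convex and contain a ball of radius $\varepsilon'$. We need a rule that proposes ellipsoids $\mathcal E=o+E\mathbb B$, each of which is answered by a halfspace not containing $\mathcal E$. As long as all answers contain $K''$, the rule must ensure that $K''\subseteq o+4dE\mathbb B$ and that there are at most $n_0=O(\Gamma\log(M/\delta))$ answers.

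For $\Gamma=d$, let $P$ be the intersection of $P_0$ with the answers. Propose its largest inscribed ellipsoid, shrunk by the factor 4. A convex body lies in the $d$-fold dilation of its largest inscribed ellipsoid (John, 1948), which gives the inclusion. By Lemma 2, each answer raises $\min b_P$ by at least $1/33$. This minimum stays in $[0,d\log(M/\varepsilon')]$.

For $\Gamma=d^2$, maintain the outer ellipsoid $o+4dE\mathbb B$ itself, starting from $2M\mathbb B$. We use the shallow cut update (Grötschel et al., 1988, Section 3.3). If a halfspace does not contain $o+E\mathbb B$, the part of $o+4dE\mathbb B$ in it lies in an ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/d)}$. The new ellipsoid is obtained by a shift, a scaling and a rank-one change of $E$. Comparing volumes gives $n_0=O(d^2\log(M/\varepsilon'))$.

**Choice of $\bar s$.** Let $s_{\min}=\min_{K_\delta}s$ and $K'=K_\delta\cap\{s\le s_{\min}+1\}$. Shrinking the ball of Lemma 1(c) by the factor $M$ towards a minimizer shows that $K'$ contains a ball of radius $\varepsilon'$.

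Run the rule for $n_0+1$ proposals, testing each center $o$. If $o\notin K_\delta$, answer with the separating halfspace moved to pass through $o$. Otherwise answer with $\{s\le s(o)\}$. An answer contains $K'$ unless $o\in K'$, so some center lies in $K'$. Thus the accepted center $(u^\circ,s^\circ)$ with least $s$ has $s^\circ\le s_{\min}+1$.

Set $\bar s=s^\circ+4$. Then $K\supseteq K'$ and $\operatorname{diam}K\le\sqrt{4^2+5^2}<7$. If $(u,s)\in K_\delta\setminus K$ and $\|h\|\le1$, then $\langle h,u\rangle+s>\langle h,u^\circ\rangle+s^\circ$. This proves the statement about minima.

**Rounding.** Restart the rule for $K$, and test only points of the current $\mathcal E$. A rejected point supplies an answer, so there are at most $n_0$ rejections. Accepted points become vertices of a simplex in $K$.

Until the first acceptance, test $o$. While there are between 1 and $d$ vertices, test a point of $\mathcal E$ at distance at least $\varepsilon'/(4d)$ from their affine hull. Such a point exists because $o+4dE\mathbb B$ contains a ball of radius $\varepsilon'$. The first full simplex thus has volume at least $(\varepsilon'/4d)^d/d!$.

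From then on, test a point of $\mathcal E$ with a barycentric coordinate of absolute value above 2, if there is one. On acceptance, it replaces the corresponding vertex, and the volume at least doubles. The volume never exceeds $7^d$, so there are $O(d\log(dM/\delta))$ acceptances.

At termination, all barycentric coordinates lie in $[-2,2]$ on $\mathcal E$. Their linear parts are therefore bounded by 2 on $E\mathbb B$. For the centroid $p$ of the simplex,

$$p+\frac{E\mathbb B}{2(d+1)}\subseteq K\subseteq o+4dE\mathbb B\subseteq p+8dE\mathbb B.$$

This is (5) with $W=8dE$. For $\Gamma=d^2$, store the matrix of barycentric coordinates and the product of its linear part with $E$. Both change only by scalings and rank-one updates. They give the extreme values of all coordinates on $\mathcal E$ in $O(d^2)$ operations. ■

## B. Proof of the Regret Bounds for COADM

*Proof of Theorem 2:* Fix $(x^*,z^*)\in\mathcal C$. The sequences $\lambda_j$ and $\mu_j$ increase, and $\delta_j$ decreases. Since $\lambda_j/8\le\rho(\delta_j)$, the cuts of stage $j$ are valid on $K_{\delta_j}$. Hence $P_j\supseteq K_{\delta_j}$. The minimum in (7) is attained, because the admissible $(w,E)$ with $E\succeq0$ form a compact set on which the objective is lower semicontinuous and somewhere finite. If $\chi_j=1$, then $w_j\notin P_{j+1}$.

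**Increase of the minimum.** Put $h_0=0$ and $w_0=(0,M/2)$. By symmetry and Lemma 2, $w_0$ minimizes $\Psi_0$. Write $\Phi_j=\Psi_j(w_j)$, so that $\Phi_0\ge0$.

Let $\Psi^+_{j-1}$ be $\Psi_{j-1}$ with $P_j$ in place of $P_{j-1}$. Lemma 2 and the parallelogram identity give

$$\Psi^+_{j-1}(w_j)+\Phi_{j-1}\ge2\Psi_{j-1}\Big(\frac{w_{j-1}+w_j}2\Big)+\frac{\lambda_{j-1}}4\Delta_j^2+\frac{\mu_{j-1}\chi_{j-1}}{33}.$$

The value at the midpoint is at least $\Phi_{j-1}$. Since the barrier is nonnegative, we also have $\Phi_j\ge\Psi^+_{j-1}(w_j)+\langle h_{j-1},u_j\rangle+s_j$. Therefore

$$\Phi_j-\Phi_{j-1}\ge\langle h_{j-1},u_j\rangle+s_j+\frac{\lambda_{j-1}}4\Delta_j^2+\frac{\mu_{j-1}\chi_{j-1}}{33}. \tag{11}$$

**The played pair.** Let $\hat r_j=A\hat x_j+B\hat z_j-c$. We claim that

$$\|\hat x_j-u_j\|\le2\Delta_j+\delta_{j-1},\qquad\|\hat r_j\|\le\chi_j(e_j+\Delta_j)+2\delta_{j-1}, \tag{12}$$

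$$s_j\ge g(\hat z_j)+\frac{\lambda_{j-1}}{32}e_j^2-\frac{\lambda_{j-1}}8\Delta_j^2. \tag{13}$$

For $\chi_j=0$, these follow from Lemma 1(b). For $\chi_j=1$, we use $w_j\in P_j$. The first cut of stage $j-1$ gives $\|u_{j-1}-x(u_{j-1})\|\le\Delta_j+\delta_{j-1}$, which also holds for $j=1$ because $u_0\in\mathcal X$. This implies (12). With $\rho=\lambda_{j-1}/8$, the cut $L_{u_{j-1},\rho}(u_j)\le s_j$ gives

$$s_j\ge g(\hat z_j)+\frac\rho2e_j^2-\rho e_j\Delta_j\ge g(\hat z_j)+\frac\rho4e_j^2-\rho\Delta_j^2,$$

which is (13).

**Objective.** Combining (9), (11) and (13),

$$\Phi_j-\Phi_{j-1}\ge\langle h_{j-1},u_j\rangle+g(\hat z_j)+\lambda_{j-1}q_j+\frac3{32}\lambda_{j-1}\Delta_j^2. \tag{14}$$

By (4) and (6), $\mu_Jb_{P_J}(w^*_{\delta_J})\le\lambda_J$. Hence

$$\Phi_J\le\Psi_J(w^*_{\delta_J})\le\sum_{j=1}^{J-1}\langle h_j,x^*\rangle+Jg(z^*)+2J\varepsilon(\delta_J)+\frac32\lambda_J.$$

By (12), $\langle h_j,u_{j+1}\rangle\ge\langle h_j,\hat x_j\rangle-\Delta_{j+1}-2\Delta_j-\delta_{j-1}$. Define

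$$U_J=\sum_{j=1}^{J-1}\langle h_j,\hat x_j-x^*\rangle+\sum_{j=1}^J\big(g(\hat z_j)-g(z^*)\big).$$

We sum (14) and use $\sum_{j\ge0}\delta_j+2J\varepsilon(\delta_J)\le1$. This gives

$$U_J+Q_J\le\frac32\lambda_J+1+\sum_{j=1}^J\Big(3\Delta_j-\frac3{32}\lambda_{j-1}\Delta_j^2\Big).$$

The last sum is at most $\sum_{j=1}^J24/\lambda_{j-1}\le8\sqrt J$. Also $\frac32\lambda_J\le9\sqrt{2J}+Q_J/2$. Thus

$$U_J+Q_J/2\le22\sqrt J. \tag{15}$$

Since $0\in\mathcal X$, we have $\|\hat x_j\|\le1$. By convexity, the regret after $2J$ rounds is at most $2U_J+4\le48\sqrt J\le34\sqrt{2J}$. For odd $T$, continue the sequence with $f_{T+1}=f_T$. The regret against $(x^*,z^*)$ at time $T$ is then the mean of those at times $T-1$ and $T+1$. The bound follows from concavity of the square root.

**Constraints.** We have $U_J\ge-(2+F)J\ge-MJ$. So (15) gives $Q_J\le17MJ$, and hence $\lambda_j\le9Mj$ for $j\ge1$.

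Comparing with $z=0$ in (2) shows that $e_j\le\|Au_{j-1}-c\|\le1$. Since $\Delta_j\le2$, it follows that $q_j\le1$. Let $Y_j=18+Q_j$. From $\lambda_{j-1}\ge Y_{j-2}/3$ we get

$$Y_j\ge Y_{j-2}(1+q_j/3)\ge Y_{j-2}\exp(q_j/4).$$

Multiplying over $j$,

$$\sum_{j=1}^Jq_j\le8\log(1+Q_J/18)\le8\log(2MJ). \tag{16}$$

Now let $J=\lceil T/2\rceil$. Apply (16) with $J+1$ stages, appending zero losses as needed. By (6) and (9),

$$\sum_{j=1}^J(\Delta_j^2+e_j^2)=O(\Lambda),\qquad\sum_{j=1}^J\chi_j=O(n\Lambda^2). \tag{17}$$

The bound on $V(T)$ follows from (12), (17), $\sum_{j\le J}\chi_j\le T$ and the Cauchy–Schwarz inequality. If $\chi_j=0$, both rounds of stage $j$ have $\|r_t\|\le2\delta_j\le1/t^2$.

Finally, $\|B\hat z_1\|=O(1)$, and for $j\ge2$, (12) gives

$$\|B\hat z_j-B\hat z_{j-1}\|\le\|\hat r_j\|+\|\hat r_{j-1}\|+3\Delta_j+2\Delta_{j-1}+2\delta_{j-2}.$$

Together with (12) and (17), this yields $R^c(T)=O(\Lambda)$. ■

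## C. Proof of the Lower Bound

*Proof of Theorem 3:* Let $k=\lceil8C^2\rceil\le9C^2$, $m=\lfloor\min\{T,n/9\}/k\rfloor$, $T'=mk$ and $L=4k$. Then $m\ge1$ and $T'\ge N/18$. Divide the first $T'$ rounds into $m$ blocks of $k$ rounds. Later losses are zero.

We will choose orthonormal vectors $\xi_{i,l}$ for $1\le i\le m$ and $0\le l\le L$. Put

$$a_{i,1}=L^{-1/2}\xi_{i,0}-\xi_{i,1},\qquad a_{i,l}=\xi_{i,l-1}-\xi_{i,l}\quad(2\le l\le L).$$

Let $\mathcal X$ be the orthogonal complement of the $a_{i,l}$ with $l$ odd, and $\mathcal Z$ that of the $a_{i,l}$ with $l$ even. Each of the two families is orthogonal. A projection of $v$ therefore subtracts $\langle a,v\rangle a/\|a\|^2$ for each $a$ in the family. In block $i$, the loss is $f_t(x)=-\langle\xi_{i,0},x\rangle$.

The vectors are chosen while simulating the algorithm. Choose $\xi_{i,0}$ at the start of block $i$. Choose $\xi_{i,l}$ just after the $l$-th query of the block is submitted, and choose the remaining vectors of the block after its last decision. Each new vector is orthogonal to all earlier vectors, queries and decisions $x_t$. This is possible because $m(L+1)+3T'+T'\le9T'\le n$.

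The $l$-th query of block $i$ is orthogonal to $a_{i,l'}$ for $l'>l$, and to all normals of later blocks. Its answer thus depends only on vectors already chosen. So the simulation agrees with the run on the final instance.

There are at most $3k<L$ queries in a block, so $\langle\xi_{i,L},x_t\rangle=0$ throughout block $i$. We have $x_t\in\mathcal X$, and $z_t\in\mathcal Z$ because the regret is finite. Therefore

$$L^{-1/2}\langle\xi_{i,0},x_t\rangle=\sum_{l=1}^L\langle a_{i,l},x_t\rangle=\Big\langle\sum_{l\text{ even}}a_{i,l},\,x_t-z_t\Big\rangle\le\sqrt L\,\|r_t\|.$$

The unit vector

$$x^*=z^*=\frac1{\sqrt{2m}}\sum_{i=1}^m\Big(\xi_{i,0}+L^{-1/2}\sum_{l=1}^L\xi_{i,l}\Big)$$

lies in $\mathcal X\cap\mathcal Z$. Its total loss is $-T'/\sqrt{2m}=-\sqrt{kT'/2}\le-2C\sqrt{T'}$. Hence

$$C\sqrt{T'}\ge R_1(T')\ge2C\sqrt{T'}-36C^2V(T').$$

This gives $V(T)\ge\sqrt{T'}/(36C)\ge\sqrt N/(160C)$. ■

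## D. Proof of Linear Convergence of the Residuals

*Proof of Theorem 4:* Preparing epoch $k$ takes $O(\Gamma\log(dM)+c_14^k)$ splitting steps by Theorem 1. For small $c_1$ and large $C_1$, this is at most the $3\cdot4^{k-1}$ steps available. Since $4^k/\Gamma\ge\sqrt{C_1}\,2^k$, we may also assume $\delta^{(k)}\le16^{-k}$.

Consider the first $\tau\le3\lambda^2$ periods of epoch $k$, and fix $w\in K$. Define

$$\omega_i=\beta^2a_i^TH_{i+1}^{-1}a_i,\qquad\bar\omega=\sum_{i=1}^\tau\omega_i,\qquad\bar\gamma=\sum_{i\le\tau\text{ rejected}}\gamma_i.$$

**Newton steps.** By (5), $\|W^Ta_i\|\le\kappa$. Hence $a_i^TH_1^{-1}a_i\le\kappa^2$ and $\langle a_i,w\rangle\ge-\kappa$. The matrix determinant lemma gives $\omega_i=\beta(\kappa+2)(1-\det H_i/\det H_{i+1})$, so

$$\bar\omega\le\beta(\kappa+2)\log\frac{\det H_{\tau+1}}{\det H_1}\le\beta(\kappa+2)\,d\log(1+\beta\kappa\tau)=O(d^3k).$$

As $d^7\le4^k$, we have $k\bar\omega=O(2^{6k/7}k^2)=O(\lambda)$.

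Let $\sigma_i=\langle a_i,v_i-w\rangle$. In a rejected period, $\sigma_i=1+\gamma_i-\langle a_i,w\rangle\in[\gamma_i,\kappa+2]$. Expanding (10), with $\|v\|_H^2=v^THv$,

$$\langle\tilde\ell_i,v_i-w\rangle+\beta\sigma_i-\frac{\beta\sigma_i^2}{2(\kappa+2)}=\frac12\|v_i-w\|_{H_i}^2-\frac12\|v_{i+1}-w\|_{H_{i+1}}^2+\frac12\|\tilde\ell_i+\beta a_i\|^2_{H_{i+1}^{-1}}.$$

The last term is at most $4/\lambda+\omega_i$, because $\|\ell_i\|\le2$ and $H_{i+1}\succeq\lambda I$. Also $\|w\|_{H_1}^2\le49\lambda+1$. Summing gives

$$\sum_{i=1}^\tau\langle\tilde\ell_i,v_i-w\rangle+200\,\bar\gamma\le O(\lambda). \tag{18}$$

The steps themselves satisfy

$$\|v_{i+1}-v_i\|\le2/\lambda+\sqrt{\omega_i/\lambda}\le3/\lambda+\omega_i. \tag{19}$$

**Distance to the played point.** Let $\zeta_i=\|p_i-v_i\|$. In an accepted period, $\zeta_i\le2\|\bar v_i-v_i\|=2\gamma_i\|\bar v_i\|\le14\gamma_i$. Period 1 is accepted, since $v_1=0$.

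Suppose that period $i$ is the $b$-th consecutive rejection and is not dropped. Then $1>\gamma_i=2^{b-1}\gamma_{i-b+1}\ge2^{b-1}/\lambda$. This implies $b\le k$, $b/\lambda\le\gamma_i$ and $\gamma_{i-b}\le2\gamma_i$. Since $p_i=p_{i-b}$, (19) gives

$$\zeta_i\le31\gamma_i+\sum_{l=\max\{1,i-k\}}^{i-1}\omega_l.$$

This bound therefore holds in every period that is not dropped. In a dropped period, $\langle\ell_i,p_i-w\rangle\le14=14\gamma_i$. Consequently

$$\sum_{i=1}^\tau\langle\ell_i,p_i-w\rangle\le\sum_{i=1}^\tau\langle\tilde\ell_i,v_i-w\rangle+62\sum_{i=1}^\tau\gamma_i+2k\bar\omega. \tag{20}$$

The increment $\gamma_{i+1}-\gamma_i$ is at most $\gamma_i$ after a rejection, and at most $-\gamma_i/2+1/(2\lambda)$ after an acceptance. The increments have a nonnegative sum, so $\sum_{i\le\tau}\gamma_i\le3\bar\gamma+\tau/\lambda$. Since $62\cdot3\le200$, (18) and (20) yield

$$\sum_{i=1}^\tau\langle\ell_i,p_i-w\rangle\le O(2^k). \tag{21}$$

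**Objective.** Return to the untranslated coordinates. By the statement about minima in Theorem 1, applied to the average of the $h_i$, (21) also holds for $w=w^*_{\delta^{(k)}}$. By Lemma 1(b), the regret of the averaged loss in period $i$ is at most $\langle\ell_i,p_i-w\rangle+3\delta^{(k)}$. So every initial segment of epoch $k$ contributes $O(2^k)$. Adding these terms to the bound of Theorem 2 for the initial periods gives $R_1(T)=O(\sqrt T)$ for even $T$. Odd $T$ is handled as in Appendix B.

**Constraints.** A round $t$ in epoch $k$ has $t\le8\cdot4^k$ and $\|r_t\|\le2\delta^{(k)}$. This proves the linear rate. Since $\delta^{(k)}\le16^{-k}$, all epochs together contribute $O(1)$ to $V$.

For the initial periods, apply Theorem 2 with horizon at most $\min\{T,T_0\}$. We have $\log(2M\min\{T,T_0\})=O(\log(2MN))$. These periods thus contribute $O(\sqrt N\log^{3/2}(2MN))$ to $V$ and $O(\log(2MN))$ to $R^c$.

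It remains to bound the movement of $Bz_t$ in the epochs. Whenever $p_i\ne p_{i-1}$, the replacement rule gives

$$\|p_i-p_{i-1}\|\le3\big(\|p_{i-1}-v_i\|-\|p_i-v_i\|\big)\le3\big(\zeta_{i-1}-\zeta_i+\|v_i-v_{i-1}\|\big).$$

The same inequalities hold when $p_i=p_{i-1}$. By (19), the points $p_i$ travel a total distance $O(2^k)$ in epoch $k$. By Lemma 1(b), so do the vectors $Bz_t$. Each $\|Bz_t\|$ is $O(1)$, so the epoch contributes $O(2^k)$ to $R^c$, including its first round. Summing over epochs gives $R^c(T)=O(\sqrt T+\log M)$.

Finally, (10) takes $O(d^2)$ operations by the Sherman–Morrison formula, and the $O(d^3)$ cost of forming $H_1^{-1}$ is amortized over the epoch. ■
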